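\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ER}{\mathbb{E}_R}
\newcommand{\Pb}{\bar P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Dimension-Free Error Estimation for Arbitrary Ensembles of Projected Linear Discriminants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When features far outnumber samples, an effective classifier is obtained by averaging linear discriminants trained on low-dimensional projections of the data. Niyazi \emph{et al.} gave a consistent estimator of its misclassification probability. Their result has no rate and requires infinitely many Gaussian projections, dimensions proportional to the sample size $n$, a bounded mean difference, and a well-conditioned common covariance. We prove that a closed-form modification of their estimator has error of order $n^{-1/2}$ in probability for every ensemble of projections chosen independently of the data. For two Gaussian classes of comparable size with a common covariance, and a projection dimension at most $(1-\eta)n$, the bound is uniform in the number of features, the covariance, and the size and law of the ensemble. At the centered threshold it is also uniform in the means. It holds at all thresholds simultaneously up to a factor involving the square root of the class separation. The rate is minimax optimal for every ensemble, whereas the original estimator can report zero error on pure noise. We extend the bound to distinct class covariances and deduce an oracle inequality for tuning the projection dimension.
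\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{inear} Discriminant Analysis (LDA) inverts a sample covariance matrix, and so cannot be applied directly when the number of features $p$ exceeds the number of samples $n$. Durrant and Kab\'an \cite{DK} avoid the difficulty by training LDA on $M$ random projections of dimension $d<n$ and averaging the discriminants. The accuracy of this randomly projected LDA (RP-LDA) ensemble depends strongly on $d$. To select $d$ without holding out data, one needs an estimate of the prediction error (PE), which is the misclassification probability of the trained classifier. Its mean over training sets is the expected prediction error (EPE).

Estimators that remain consistent when $p$ grows with $n$ are called G-estimators. They were obtained for regularized LDA in \cite{ZD} and, with class-specific covariances, in \cite{EK}. The main result of Niyazi \emph{et al.} \cite[Theorem 6]{N20} is a G-estimator of the PE and EPE of the RP-LDA ensemble. It concerns Gaussian projections and $M=\infty$. It assumes that $n$, $p$, and $d$ are proportional, that the mean difference is bounded, and that the common covariance has spectrum bounded away from zero and infinity. The later study \cite{N24} analyzes ensembles of fixed size and vote averaging, again asymptotically in the proportional regime. Kab\'an \cite{Kab} compares finite and infinite ensembles non-asymptotically and shows that a number of projections of order $p$ suffices to make them close. The proportional regime is a real restriction: for the microarray data in \cite{N20}, $p=6032$, $n=102$, and the selected dimension is $d=14$.

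There is a parallel literature on generalized cross-validation (GCV) in regression. Patil and LeJeune \cite{PL} prove consistency of GCV for sketched ridge ensembles of any size, under proportional growth, a bounded spectrum, and asymptotic freeness of the sketches. Bellec \cite{Bel} and Bellec \emph{et al.} \cite{BDKPT} obtain $n^{-1/2}$ rates for penalized estimators and their subsample ensembles when $p/n$ is bounded. Classification raises a difficulty that an estimate of squared risk does not address. The PE depends on the \emph{ratio} of the mean of the discriminant to its standard deviation, and averaging can make both very small. For example, with identity covariance, equal means, and Gaussian projections, this standard deviation is of order $\sqrt{d/n}$ for one member and of order $d/\sqrt{pn}$ for the infinite ensemble. Every estimation error has to be controlled on the smaller scale.

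In this paper we obtain such control without passing through a limit of the PE, which in our generality need not exist. We identify one deterministic scale, the Frobenius norm of the average whitened projector, that governs both the estimation errors and the noise in the discriminant. One step adapts a chi-square inequality of Bellec \cite{Bel}, which we need in all $L^q$ norms and in unsquared form. Our contributions are
\begin{itemize}
\item An $n^{-1/2}$ bound for estimating the PE of any ensemble, finite or infinite, with no condition on $p$ or on the common covariance (Theorem \ref{t1}). To our knowledge, this is the first guarantee for this problem that is uniform in the dimension.
\item An extension to distinct class covariances (Theorem \ref{t2}). In the regime of \cite{N20}, both theorems give the rate $n^{-1/2}$ for the PE and the EPE in every $L^q$ norm (Corollary \ref{c1}).
\item A matching minimax lower bound for every ensemble (Theorem \ref{t3}), and an example showing that the estimator of \cite{N20} obeys no dimension-free bound (Proposition \ref{p1}).
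\item An oracle inequality for the selection of $d$ (Corollary \ref{c2}).
\end{itemize}

Section \ref{s2} defines the classifier. Section \ref{s3} constructs the estimator and states the results, Section \ref{s4} applies them to tuning, and Section \ref{s5} concludes. The longer proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm of any array, $\preceq$ for the positive semidefinite order, and $\Phi$ for the standard normal distribution function. The letter $C$ denotes a constant that depends only on the parameters $\eta$ and $q$ introduced below. Its value may change from line to line.

\section{The Projected LDA Ensemble Classifier}\label{s2}
Observations from class $i\in\{0,1\}$ have law $\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^p$, with $\Sigma_i$ positive definite. The training set has $n_i$ independent observations from class $i$, with sample mean $\hat\mu_i$ and unbiased sample covariance $\hat\Sigma_i$. Put $n=n_0+n_1$, $N_i=n_i-1$, $N=n-2$, and
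\[
\Sigma=\frac{\Sigma_0+\Sigma_1}{2},\quad \hat\Sigma=\frac{N_0\hat\Sigma_0+N_1\hat\Sigma_1}{N},\quad
\delta=\mu_1-\mu_0,\quad \hat\delta=\hat\mu_1-\hat\mu_0,\quad \Delta=\|\Sigma^{-1/2}\delta\|.
\]

An \emph{ensemble} is any probability distribution on the $d\times p$ matrices $R$ of rank $d$ that does not depend on the training set. We write $\ER$ for the average over it, and reserve $\E$ and $\PP$ for the training set. The Gaussian law gives the infinite ensemble of \cite{N20}, for which we set $M=\infty$. The uniform law on $R_1,\dots,R_M$ gives a finite ensemble. These matrices may be dense, sparse, or coordinate selections. If they are drawn at random, our results hold conditionally on the draw. Define
\[
A_R=R^T(R\hat\Sigma R^T)^{-1}R,\qquad H=\ER[A_R],\qquad w=H\hat\delta .
\]
The classifier with threshold $c$ assigns $x$ to class $1$ when
\begin{equation}\label{rule}
w^T\Big(x-\frac{\hat\mu_0+\hat\mu_1}{2}\Big)+c>0 .
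\end{equation}
In \cite{N20}, $c$ is the logarithm of the ratio of the true or estimated prior probabilities.

\section{Finite-Sample Analysis of the Ensemble Error}\label{s3}
\subsection{The Error and Its Estimator}
\subsubsection{Exact error}
Let $m_i=w^T(\mu_i-(\hat\mu_0+\hat\mu_1)/2)$ and $\sigma_i^2=w^T\Sigma_iw$. The following formula is standard; compare \cite[Lemma 1]{N20}.

\begin{lemma}
With prior probabilities $\pi_0,\pi_1$, the PE is $\eps(c)=\pi_0\eps_0(c)+\pi_1\eps_1(c)$, where
\begin{equation}\label{err}
\eps_0(c)=\Phi\Big(\frac{m_0+c}{\sigma_0}\Big),\qquad \eps_1(c)=\Phi\Big(-\frac{m_1+c}{\sigma_1}\Big).
\end{equation}
\end{lemma}
\noindent\textbf{Proof:} Given the training set and the class $i$ of $x$, the left side of \eqref{rule} has law $\mathcal N(m_i+c,\sigma_i^2)$. \hfill$\square$

\subsubsection{Construction of the estimator}
For a common covariance, set $t=Nd/(N-d-1)$ and
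\begin{equation}\label{est1}
\hat m_0=-\frac{w^T\hat\delta}{2}+\frac{t}{n_0},\qquad
\hat m_1=\frac{w^T\hat\delta}{2}-\frac{t}{n_1},\qquad
\hat\sigma_0^2=\hat\sigma_1^2=\Big(1+\frac tN\Big)^2w^T\hat\Sigma w .
\end{equation}
Once $w$ is trained, these cost $O(np)$ operations. For distinct covariances, we correct each member separately for each class:
\begin{equation}\label{est2}
\begin{gathered}
t_{R,i}=\frac{\tr(\hat\Sigma_iA_R)}{1-\tr(\hat\Sigma_iA_R)/N},\qquad
w_i=\ER\Big[\Big(1+\frac{t_{R,i}}N\Big)A_R\Big]\hat\delta,\\
\hat m_i=(-1)^{i+1}\Big(\frac{w^T\hat\delta}{2}-\frac{\ER[t_{R,i}]}{n_i}\Big),\qquad
\hat\sigma_i^2=w_i^T\hat\Sigma_iw_i .
\end{gathered}
\end{equation}
In either case, $\hat\eps_i(c)$ is obtained by substitution in \eqref{err}, and $\hat\eps=\pi_0\hat\eps_0+\pi_1\hat\eps_1$. Using estimated priors as the weights changes $\hat\eps$ by at most $|\hat\pi_0-\pi_0|$.

The form of these corrections comes from \cite{ZD,EK,N20}. In particular, the estimator of \cite{N20} is \eqref{est1} with $t$ replaced by $nd/(n-d)$, with $1+t/N$ replaced by $n/(n-d)$, and with $w$ replaced by $(\hat\Sigma+\lambda I)^{-1}\hat\delta$, where $\lambda$ solves $\tr\{\hat\Sigma(\hat\Sigma+\lambda I)^{-1}\}=d$.

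\subsection{Main Results}
Fix $\eta\in(0,1/2]$. We assume throughout that
\begin{itemize}
\item[(a)] $1\le d\le(1-\eta)n$;
\item[(b)] $n_0,n_1\ge\eta n$;
\item[(c)] $\Sigma_0,\Sigma_1\succeq\eta\Sigma$.
\end{itemize}
Condition (c) compares the classes with each other and is automatic for a common covariance. Define
\[
P_R=\Sigma^{1/2}R^T(R\Sigma R^T)^{-1}R\Sigma^{1/2},\qquad \Pb=\ER[P_R],\qquad r=\|\Pb\|_F^2/\|\Pb\|^2 .
\]
Each $P_R$ is an orthogonal projector of rank $d$. We call $r\ge1$ the \emph{effective rank} of the ensemble. Since $\tr\Pb=d$, $\|\Pb\|\le1$, and $\operatorname{rank}\Pb\le\min(p,Md)$, we have
\begin{equation}\label{rank}
r\ge\|\Pb\|_F^2\ge\max(d^2/p,\;d/M).
\end{equation}
Finally, let
\[
\sigma^2=w^T\Sigma w,\qquad L=\frac{m_1-m_0}{\sigma}=\frac{w^T\delta}{\sigma},\qquad D(c)=\max_{i}|\hat\eps_i(c)-\eps_i(c)| .
\]
Thus $L$ is the class separation along the trained direction, $|L|\le\Delta$, and $|\hat\eps(c)-\eps(c)|\le D(c)$.

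\subsubsection{Common covariance}
The \emph{centered threshold} is $c_*=\frac t2(\frac1{n_1}-\frac1{n_0})$. It makes the two class errors estimated by \eqref{est1} equal, and it is zero when $n_0=n_1$.

\begin{theorem}[Common covariance]\label{t1}
For every $q>0$ there is $C=C(q,\eta)$ with the following property. Let $\Sigma_0=\Sigma_1$ and $n\ge C$. If $q\ge1$, suppose also that $r\ge C$. Then the estimator \eqref{est1} satisfies
\begin{equation}\label{main}
\E\big[D(c_*)^q\big]\le Cn^{-q/2}
\qquad\text{and}\qquad
\E\bigg[\Big(\frac{\sup_{c\in\mathbb R}D(c)}{\sqrt{1+|L|}}\Big)^q\bigg]\le Cn^{-q/2}.
\end{equation}
\end{theorem}
\noindent\textbf{Proof:} See Appendix \ref{aA}.

Taking $q<1$ gives
\[
\PP\big(|\hat\eps(c_*)-\eps(c_*)|>x/\sqrt n\big)\le Cx^{-q}\qquad(x>0)
\]
for every $p$, every covariance, every pair of means, and every ensemble. The second bound in \eqref{main} covers all thresholds, including those chosen from the data. Its extra factor is at most $\sqrt{1+\Delta}$. It is large only if the trained direction separates the classes almost perfectly, since for $L>0$ the best threshold has balanced error $\Phi(-L/2)$.

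\subsubsection{Distinct covariances}
\begin{theorem}[Distinct covariances]\label{t2}
For every $q>0$ there is $C=C(q,\eta)$ with the following property. Let $n\ge C$. If $q\ge1$, suppose also that $r\ge C$. Then the estimator \eqref{est2} satisfies
\[
\E\bigg[\Big(\frac{\sup_{c\in\mathbb R}D(c)}{\sqrt{1+|L|}}\Big)^q\bigg]\le C\Big(\frac{1+\|\Pb\|_F^{-1}}{\sqrt n}\Big)^q .
\]
\end{theorem}
\noindent\textbf{Proof:} See Appendix \ref{aA}.

By \eqref{rank}, the rate is still $n^{-1/2}$ if $p=O(d^2)$, whatever $M$ is, or if $M=O(d)$, whatever $p$ is. We next turn to the EPE.

\begin{corollary}\label{c1}
In the setting of either theorem, suppose that $\|\Pb\|_F^2\ge\eta n$ and $\Delta\le1/\eta$. For every $q>0$, every deterministic $c$, and $n\ge C$,
\[
\E|\hat\eps(c)-\eps(c)|^q+\E|\hat\eps(c)-\E\eps(c)|^q\le Cn^{-q/2}.
\]
Along any sequence of such problems indexed by $n$, both differences are almost surely $o(n^{-\gamma})$ for every $\gamma<1/2$.
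\end{corollary}
\noindent\textbf{Proof:} See Appendix \ref{aB}.

By \eqref{rank}, the growth regime of \cite{N20} satisfies these hypotheses for some $\eta$. Both conclusions of \cite[Theorem 6]{N20} therefore hold for our estimator with a rate, for every ensemble, and with distinct covariances.

The statement about the EPE does need an extra hypothesis. Take $p=2$, $d=1$, $\Sigma_0=\Sigma_1=I$, $\delta=(0,1)^T$, and $n_0=n_1$. Give the two coordinate projections weights $1-n^{-1/2}$ and $n^{-1/2}$. Then $\sqrt n\,w$ converges in law to $(2z,1)^T$ with $z$ standard normal, so $\eps(0)$ converges in law to $\Phi(-\frac12(1+4z^2)^{-1/2})$. Here the PE has no deterministic equivalent, but by Theorem \ref{t1} the estimator still tracks it.

\subsubsection{Optimality}
In the next two statements, $\Sigma_0=\Sigma_1$, $n_0=n_1$, $\pi_0=\pi_1$, and $c=c_*=0$.

\begin{theorem}[Lower bound]\label{t3}
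There is $C=C(\eta)$ such that, if $n\ge C$ and $\|\Pb\|\ge\eta$, every estimator $\tilde\eps$, even one that knows $\Sigma$, satisfies
\[
\sup_{\mu_0,\mu_1:\ \Delta\le2}\PP\Big(|\tilde\eps-\eps|>\frac1{C\sqrt n}\Big)\ge\frac13 .
\]
For every ensemble there is a $\Sigma$ with $\|\Pb\|\ge\eta$. If $d\ge\eta p$, every $\Sigma$ has this property.
\end{theorem}

\begin{proposition}\label{p1}
Let $\Sigma=I$ and $\mu_0=\mu_1$, so that $\eps=1/2$.
\begin{itemize}
\item[(i)] For fixed $n$ and $1\le d\le n-4$, the estimator of \cite[Theorem 6]{N20} tends to $0$ in probability as $p\to\infty$.
\item[(ii)] For $p=d=1$ and large $n$, the estimator \eqref{est1} satisfies $\E|\hat\eps-\eps|\ge(\log n)/(C\sqrt n)$.
\end{itemize}
\end{proposition}
\noindent\textbf{Proofs:} See Appendix \ref{aC}.

Theorems \ref{t1} and \ref{t3} show that, for each ensemble, the minimax rate in probability is $n^{-1/2}$. Proposition \ref{p1}(i) lies outside the regime of \cite{N20}. It shows that a change in the mean correction which is negligible there becomes decisive for very large $p$. Part (ii) shows that the range $q<1$ in Theorem \ref{t1} cannot be enlarged without an additional condition.

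\section{Tuning the Projection Dimension}\label{s4}
Consider $J$ candidate ensembles, which may differ in $d$, in $M$, or in the type of projection. Let $\eps^{(k)}$ and $\hat\eps^{(k)}$ be the PE of candidate $k$ and its estimate \eqref{est1}, and let $\hat k$ minimize $\hat\eps^{(k)}$.

\begin{corollary}\label{c2}
If every candidate satisfies the hypotheses of Theorem \ref{t1} for a given $q$, then
\[
\E\Big[\big(\eps^{(\hat k)}-\min_k\eps^{(k)}\big)^q\Big]\le CJ(\Lambda/n)^{q/2}.
\]
Here $\Lambda=1$ if each candidate uses its centered threshold, and $\Lambda=1+\Delta$ for arbitrary thresholds.
\end{corollary}
\noindent\textbf{Proof:} The excess error is at most $2\max_k|\hat\eps^{(k)}-\eps^{(k)}|$. Bound the maximum of the $q$th powers by their sum and apply \eqref{main}. \hfill$\square$

On a geometric grid of dimensions, $J=O(\log n)$. Taking $q=1/2$, the excess error is then of order at most $\sqrt{\Lambda/n}\,\log^2n$ in probability, with no condition on $p$ or $\Sigma$.

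One can also search over every $d\le(1-\eta)n$. Suppose that $\ER[R^T(RR^T)^{-1}R]=(d/p)I$, as for the infinite Gaussian ensemble and for the ensemble of all $d$-subsets of coordinates. If $\Sigma$ has condition number $\chi$, then $\|\Pb\|\le\chi d/p$, and \eqref{rank} gives $r\ge p/\chi^2$ for every $d$. Hence, for any $q$, the excess error is of order at most $\sqrt\Lambda\,n^{-1/2+1/q}$ as soon as $p\ge C\chi^2$.

\section{Conclusion}\label{s5}
For Gaussian classes with a common covariance, the error of an ensemble of projected linear discriminants can be estimated from the training set at the optimal rate $n^{-1/2}$. This holds whatever the dimension, the covariance, and the number or type of projections, and it gives a guarantee for the tuned classifier. We do not know whether the factor $\sqrt{1+|L|}$ at general thresholds, or the term $\|\Pb\|_F^{-1}$ for distinct covariances, is necessary. Non-Gaussian classes, data-dependent projections, and the range $d/n\to1$ are not covered.

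\appendices
\section{Proof of Theorems \ref{t1} and \ref{t2}}\label{aA}
\subsection{Preliminaries}
The substitution $x\mapsto\Sigma^{-1/2}x$, $R\mapsto R\Sigma^{1/2}$ leaves the errors, their estimates, $L$, and $P_R$ unchanged. We therefore take $\Sigma=I$, so that $\eta I\preceq\Sigma_i\preceq2I$ and $\sigma=\|w\|$. By the usual decomposition of a Gaussian sample \cite{Mui},
\[
\hat\Sigma_i=\frac1{N_i}\sum_{j\in I_i}x_jx_j^T,\qquad x_j=\Sigma_i^{1/2}\xi_j\quad(j\in I_i),\qquad e_i:=\hat\mu_i-\mu_i\sim\mathcal N(0,\Sigma_i/n_i).
\]
Here $I_0,I_1$ partition $\{1,\dots,N\}$, $|I_i|=N_i$, the $\xi_j$ are standard normal, and the $\xi_j$, $e_0$, $e_1$ are independent. Let $X$ have rows $x_j^T$, so that $\hat\Sigma=X^TX/N$. Then $\hat\delta=\delta+e$, where $e=e_1-e_0$ has covariance $\Gamma$ with $(Cn)^{-1}I\preceq\Gamma\preceq(C/n)I$.

For a random array $U$ and a number $b\ge0$, we write $U\prec b$ if, for every $q\ge2$, $(\E\|U\|_F^q)^{1/q}\le Cb$ whenever $n\ge C$. Such bounds are uniform in $R$ and $j$. They can be multiplied, by H\"older's inequality. They can be summed or averaged over $R$, by Minkowski's inequality. The letter $Z$ denotes a random variable with $Z\ge1$ and $Z\prec1$, not necessarily the same at each occurrence. Our deterministic scales are
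\[
s=\delta^T\Pb\delta,\qquad \nu=\|\Pb\|_F/\sqrt n,\qquad B=\nu+\sqrt{\nu s},\qquad b=\|\E w\|+B .
\]

We use three dimension-free inequalities. Let $z$ be a standard normal vector, $q\ge2$, $F$ a vector-valued function in the Gaussian Sobolev space $W^{1,q}$, and $G$ a fixed matrix. With Frobenius norms inside the $L^q$ norms,
\begin{gather}
\|F-\E F\|_{L^q}\le C\|\nabla F\|_{L^q},\label{G1}\\
\|z^TF-\dv F\|_{L^q}\le C(\|F\|_{L^q}+\|\nabla F\|_{L^q}),\label{G2}\\
\|Gz\|_{L^q}\le C\|G\|_F,\qquad \|z^TGz-\tr G\|_{L^q}\le C\|G\|_F.\label{G3}
\end{gather}
The first is Pisier's form of the Poincar\'e inequality \cite{Pis}. The second, in which $F$ has the dimension of $z$, follows from Meyer's inequalities \cite[Section 1.5]{Nua}. The third follows from the first. We often apply them conditionally. By (c), gradients in $x_j$ and in $\xi_j$ have comparable norms. We write $\nabla_j$ for the gradient in row $j$.

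Let the columns of $U_R$ be an orthonormal basis of the range of $P_R$. Then $A_R=U_R(U_R^T\hat\Sigma U_R)^{-1}U_R^T$. With $\alpha_R=\|A_R\|$ and $\beta_R=\|U_R^T\hat\Sigma U_R\|$,
\begin{equation}\label{basic}
\beta_R^{-1}P_R\preceq A_R\preceq\alpha_RP_R,\qquad \|XA_R\|^2=N\alpha_R .
\end{equation}
The derivative in $x_j$ along a vector $v$ is
\begin{equation}\label{dA}
\partial_{j,v}A_R=-N^{-1}A_R(vx_j^T+x_jv^T)A_R .
\end{equation}

\begin{lemma}\label{lw}
There is $K=K(\eta)\ge1$ with $(\alpha_R-K)_+\prec1/n$ and $(\beta_R-K)_+\prec1/n$. The same holds when one row of $X$ is set to zero.
\end{lemma}
\noindent\textbf{Proof:} We use the standard net argument for $G=XU_R$. For a unit vector $v$, the entries of $Gv$ are independent centered normals with variances in $[\eta,2]$. Hence $\PP(\|Gv\|\le2u\sqrt N)\le(Cu)^N$. A $1/2$-net and the $N$th moment of $\|Gv\|$ give $\PP(\|G\|>y\sqrt N)\le(C/y)^N$. For $u\le1\le y$, a $(u/y)$-net then gives
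\[
\PP(\alpha_R\ge u^{-2})\le(3y/u)^d(Cu)^N+(C/y)^N .
\]
For large $n$ we have $d\le(1-\eta/2)(N-1)$. With $y=u^{-\eta/4}$, the right side is at most $(Cu^{\eta/4})^N$. Thus there is $K_1=K_1(\eta)\ge1$ such that each of $\alpha_R,\beta_R$ exceeds $x\ge K_1$ with probability at most $(K_1/x)^{\eta N/8}$. Integrate this tail and take $K=2K_1$. The argument applies equally to $N-1$ rows. \hfill$\square$

For fixed $R$, the quantities $A_R$ and $t_{R,i}$ are smooth in each row for almost all values of the other rows, because any $N-2$ rows of $XU_R$ almost surely have rank $d$. The estimates below bound them and their derivatives in $L^q$ uniformly in $R$, for $n\ge C$. They therefore lie in $W^{1,q}$, their averages over $R$ exist, and differentiation commutes with $\ER$.

\subsection{Averages over the Ensemble}
For two members $R,R'$, we abbreviate $A=A_R$, $A'=A_{R'}$, and so on. Note that
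\begin{equation}\label{overlap}
\E_{R,R'}\|PP'\|_F^2=\E_{R,R'}\tr(PP')=\|\Pb\|_F^2,\qquad \ER\|P\delta\|^2=s .
\end{equation}

\begin{lemma}\label{lav}
If $G_R=P_RG_RP_R$ and $\|G_R\|\prec a$, then $\ER[G_R]\prec a\|\Pb\|_F$ and $\ER[G_R]\delta\prec a(\|\Pb\|_F\,s)^{1/2}$.
\end{lemma}
\noindent\textbf{Proof:} We have $|\tr(G^TG')|=|\tr(G^TPP'\,G'P'P)|\le\|G\|\|G'\|\|PP'\|_F^2$. Averaging over $R,R'$ and using \eqref{overlap} gives the first bound. For every unit vector $u$,
\[
|u^T\ER[G]\delta|^2\le\ER\|Pu\|^2\;\ER\big[\|G\|^2\|P\delta\|^2\big],
\]
and $\ER\|Pu\|^2\le\|\Pb\|_F$. This gives the second. \hfill$\square$

In particular, $H\prec\|\Pb\|_F$. By \eqref{G3}, it follows that $He_i\prec\nu$ and $He\prec\nu$.

Call a family of scalars $T_R$, or of matrices $T_R=P_RT_RP_R$, \emph{regular} if $T_R$ is a function of $XP_R$, is even in each row, and satisfies
\[
\|T_R\|\prec1,\qquad \sup_{\|v\|=1}\|\partial_{j,v}T_R\|\prec n^{-1/2}.
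\]
Sums and products of regular families are regular. Put $\theta_{R,i}=\E\tr(\Sigma_iA_R)\le Cn$. In the setting of Theorem \ref{t1}, we define $t_{R,i}=t$. The inverse Wishart mean $\E A_R=NP_R/(N-d-1)$ \cite{Mui} then gives $t_{R,i}=\theta_{R,i}$ exactly.

\begin{lemma}\label{lreg}
(i) For a regular matrix family, $\ER[T_R]x_j\prec\|\Pb\|_F$ and $\hat\delta^T\ER[T_R]x_j\prec n^{1/4}B$.

(ii) The families $A_R$, $A_R\Sigma_iA_R$, $\tr(\Sigma_iA_R)-\theta_{R,i}$, and $t_{R,i}-\theta_{R,i}$ are regular.
\end{lemma}
\noindent\textbf{Proof:} (i) The Jacobian $G_R$ of $x_j\mapsto T_Rx_j$ sends $v$ to $T_Rv+(\partial_{j,v}T_R)P_Rx_j$. It satisfies $G_R=P_RG_RP_R$, and $\|G_R\|\prec1$ because $P_Rx_j\prec\sqrt n$. The vector $\ER[T_R]x_j$ is odd in $x_j$, so its mean given the other rows is zero. Apply \eqref{G1} in row $j$, and Lemma \ref{lav} to $G_R$ and $G_R^T$. This gives
\[
\ER[T_R]x_j\prec\|\Pb\|_F,\qquad \delta^T\ER[T_R]x_j\prec(\|\Pb\|_F\,s)^{1/2}=n^{1/4}\sqrt{\nu s}.
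\]
Since $e$ is independent of $X$, the first bound also gives $e^T\ER[T_R]x_j\prec\nu$.

(ii) Regularity of $A$ follows from \eqref{dA} and Lemma \ref{lw}. Hence $A\Sigma_iA=A(P\Sigma_iP)A$ is regular. Next,
\begin{equation}\label{dtr}
\nabla_j\tr(\Sigma_iA)=-2N^{-1}A\Sigma_iAx_j\prec n^{-1/2}.
\end{equation}
The full gradient is therefore $\prec1$, and \eqref{G1} gives $\tr(\Sigma_iA)-\theta_{R,i}\prec1$.

It remains to treat $t_{R,i}$ as defined in \eqref{est2}. Let $u=\tr(\hat\Sigma_iA)$ and $h=1-u/N$, so that $1+t_{R,i}/N=1/h$. Since $A\hat\Sigma_iA\preceq(N/N_i)A$,
\[
\nabla_ju=2N_i^{-1}\mathbf 1_{\{j\in I_i\}}Ax_j-2N^{-1}A\hat\Sigma_iAx_j\prec n^{-1/2}.
\]
By \eqref{G1}, $h-\E h\prec1/n$. Let $A^{(j)}$ be $A$ with row $j$ set to zero, and let $\ell_j=x_j^TA^{(j)}x_j/N$. The Sherman--Morrison formula and Jensen's inequality give
\[
h=\frac1{N_i}\sum_{j\in I_i}\frac1{1+\ell_j},\qquad \frac1h\le\frac1{N_i}\sum_{j\in I_i}(1+\ell_j)\prec1 .
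\]
The matrix $A^{(j)}-A$ has rank at most one and lies between $0$ and $A^{(j)}$, so $\tr\{\Sigma_i(A^{(j)}-A)\}\prec1$. For $j\in I_i$, this gives $\E\ell_j=\theta_{R,i}/N+O(1/n)$ and, with \eqref{G3}, $\ell_j-\theta_{R,i}/N\prec n^{-1/2}$. A second-order Taylor expansion of $x\mapsto1/(1+x)$ on $[0,\infty)$ yields $\E h=(1+\theta_{R,i}/N)^{-1}+O(1/n)$. Therefore $1/h-(1+\theta_{R,i}/N)\prec1/n$, that is, $t_{R,i}-\theta_{R,i}\prec1$. Finally, $\nabla_jt_{R,i}=h^{-2}\nabla_ju\prec n^{-1/2}$. \hfill$\square$

\subsection{Stability of the Weight Vector}
\begin{lemma}\label{lstab}
We have $\nabla_jw\prec B/\sqrt n$ and $w-\E w\prec B$. Consequently, $w\prec b$ and $b\le\sigma+ZB$.
\end{lemma}
\noindent\textbf{Proof:} For a fixed vector $a$, \eqref{dA} gives the Jacobian
\begin{equation}\label{jac}
\frac{\partial(Ha)}{\partial x_j}=-\frac1N\ER\big[(x_j^TAa)A+Ax_j(Aa)^T\big].
\end{equation}
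Summing the squared Frobenius norms of the two terms over $j$, we obtain
\begin{equation}\label{grad}
\|\nabla_X(Ha)\|_F^2\le\frac2N\E_{R,R'}\big[\tr(AA')\,a^TA\hat\Sigma A'a+\tr(A\hat\Sigma A')\,a^TAA'a\big].
\end{equation}
Let $\kappa=\|PP'\|_F\le\sqrt d$. By \eqref{basic}, $\|A\hat\Sigma A'\|\le\sqrt{\alpha\alpha'}$ and $0\le\tr(AA')\le\alpha\alpha'\kappa^2$. Since $A\hat\Sigma A'$ has rank at most $d$,
\[
|\tr(A\hat\Sigma A')|=|\tr(A\hat\Sigma A'\,P'P)|\le\sqrt{d\alpha\alpha'}\,\kappa\le d\sqrt{\alpha\alpha'}.
\]
For $a=\delta$, the bracket in \eqref{grad} is thus at most $2(\alpha\alpha')^{3/2}\sqrt d\,\kappa\|P\delta\|\|P'\delta\|$. By Cauchy--Schwarz and \eqref{overlap}, $\E_{R,R'}[\kappa\|P\delta\|\|P'\delta\|]\le\|\Pb\|_F\,s$. Hence $\nabla_X(H\delta)\prec\sqrt{\nu s}$.

Summing \eqref{grad} over the standard basis vectors $a$ gives
\[
\|\nabla_XH\|_F^2\le4\,\E_{R,R'}\big[(\alpha\alpha')^{3/2}\kappa^2\big]\prec\|\Pb\|_F^2 .
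\]
Since $\nabla_X(He)$ is linear in $e$, \eqref{G3} gives $\nabla_X(He)\prec\nu$. Thus $\nabla_Xw\prec B$. By \eqref{G1}, also $w-\E w=(H\delta-\E H\delta)+He\prec B$.

To pass to a single row, arrange the derivatives $\nabla_jw$, $j\in I_i$, as the rows of an $N_i\times p^2$ matrix $V$. Multiplying the class-$i$ block of $X$ on the left by an orthogonal matrix $O$ preserves both $w$ and the law of $X$, and replaces $V$ by $OV$. Each row of $V$ therefore has the law of $u^TV$, with $u$ uniform on the unit sphere and independent of $V$. Write a standard normal vector as $\|z\|u$ with independent factors and apply \eqref{G3}. This gives $u^TV\prec B/\sqrt{N_i}$. \hfill$\square$

\subsection{Estimation of the Discriminant Variances}
The next lemma is an $L^q$, unsquared variant of the chi-square inequality of \cite{Bel}. The idea of averaging out one Gaussian vector at a time comes from that paper.

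\begin{lemma}\label{lchi}
Let $\xi_1,\dots,\xi_m$ be independent standard normal vectors in $\mathbb R^p$. Let $f$ be an $\mathbb R^p$-valued Sobolev function of them, possibly depending on further independent variables. Suppose that $f\prec b$ and $\nabla_jf\prec b/\sqrt m$. Put $g_j=\xi_j^Tf-\dv_{\xi_j}f$. Then $\|g\|-\sqrt m\,\|f\|\prec b$.
\end{lemma}
\noindent\textbf{Proof:} Let $f_j$ be the average of $f$ over $\xi_j$. By \eqref{G1}, $f-f_j\prec b/\sqrt m$. By \eqref{G2}, applied to $f-f_j$ in the variable $\xi_j$, we have $g_j-\xi_j^Tf_j\prec b/\sqrt m$. Define $\gamma_j=\xi_j^Tf_j/\|f_j\|$, using the first coordinate of $\xi_j$ when $f_j=0$. Each $\gamma_j$ is standard normal. It follows that $g_j-\|f\|\gamma_j\prec b/\sqrt m$, and hence
\begin{equation}\label{gg}
g-\|f\|\gamma\prec b .
\end{equation}

The map $Q(v)=vv^T/\|v\|$, with $Q(0)=0$, is $3$-Lipschitz into the Frobenius norm. Put $F_j=Q(f_j)\xi_j$. Since $f_j$ does not depend on $\xi_j$,
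\[
\sum_j\|f_j\|(\gamma_j^2-1)=\sum_j\big(\xi_j^TF_j-\dv_{\xi_j}F_j\big).
\]
We have $F_j=\gamma_jf_j\prec b$ and $\nabla_jF_j=Q(f_j)\prec b$. For $k\ne j$, the array $\nabla_kF_j$ is linear in $\xi_j$, with coefficients $\nabla_kQ(f_j)$ independent of $\xi_j$. By \eqref{G3} and Jensen's inequality,
\[
\|\nabla_kF_j\|_{L^q}\le C\|\nabla_kf_j\|_{L^q}\le C\|\nabla_kf\|_{L^q}\le Cb/\sqrt m .
\]
Summing squares, $F=(F_j)_j$ satisfies $F\prec b\sqrt m$ and $\nabla F\prec b\sqrt m$. Now \eqref{G2}, in all the variables $\xi_j$ together, gives $\sum_j\|f_j\|(\gamma_j^2-1)\prec b\sqrt m$. Replacing each $\|f_j\|$ by $\|f\|$ changes this sum by a term $\prec m\cdot b/\sqrt m$. Therefore
\[
\|f\|\,\big|\|\gamma\|-\sqrt m\big|\le\|f\|\,\big|\|\gamma\|^2-m\big|/\sqrt m\prec b .
\]
Together with \eqref{gg}, this proves the lemma. \hfill$\square$

By Lemma \ref{lstab}, we may apply Lemma \ref{lchi} to $f=\Sigma_i^{1/2}w$ and the vectors $\xi_j$, $j\in I_i$. Here $\|f\|=\sigma_i$ and $\dv_{\xi_j}f=\tr(\Sigma_i\,\partial w/\partial x_j)$. By \eqref{jac},
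\[
g_j=x_j^Tw_i+\frac1N\hat\delta^T\ER[T_R]x_j,\qquad T_R=\big(\tr(\Sigma_iA_R)-t_{R,i}\big)A_R+A_R\Sigma_iA_R ,
\]
where $w_i=(1+t/N)w$ in the setting of Theorem \ref{t1}. By Lemma \ref{lreg}, the last term of $g_j$ is $\prec n^{-3/4}B$, so the vector of these terms is $\prec B$. Since $\sum_{j\in I_i}(x_j^Tw_i)^2=N_iw_i^T\hat\Sigma_iw_i$, we obtain $(w_i^T\hat\Sigma_iw_i)^{1/2}-\sigma_i\prec b/\sqrt n$. In the setting of Theorem \ref{t1}, $\sigma_0=\sigma_1$, and the variance estimate in \eqref{est1} is a convex combination of the two numbers $w_i^T\hat\Sigma_iw_i$. Thus, for both estimators,
\begin{equation}\label{var}
\hat\sigma_i-\sigma_i\prec b/\sqrt n .
\end{equation}

\subsection{Estimation of the Discriminant Means}
From $m_0=-w^T\hat\delta/2-w^Te_0$, we obtain
\[
\hat m_0-m_0=e_0^TH(\delta+e_1)-\Big(e_0^THe_0-\frac{\tr(\Sigma_0H)}{n_0}\Big)-\frac{\tr(\Sigma_0H)-\ER[\theta_{R,0}]}{n_0}+\frac{\ER[t_{R,0}-\theta_{R,0}]}{n_0}.
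\]
The vector $H(\delta+e_1)=w+He_0\prec b$ is independent of $e_0$, so the first term is $\prec b/\sqrt n$. By \eqref{G3}, the second is $\prec\|\Pb\|_F/n=\nu/\sqrt n$. By \eqref{dtr} and Lemma \ref{lreg}, $\nabla_j\tr(\Sigma_0H)\prec\|\Pb\|_F/n$, so \eqref{G1} shows that the third is $\prec\nu/n$. The fourth is zero for \eqref{est1}. For \eqref{est2}, Lemma \ref{lreg} shows that it is $\prec1/n=\nu/(\sqrt n\|\Pb\|_F)$. Class $1$ is symmetric. Setting $\omega=1$ for \eqref{est1} and $\omega=1+\|\Pb\|_F^{-1}$ for \eqref{est2}, we conclude that
\begin{equation}\label{mean}
\hat m_i-m_i\prec\omega b/\sqrt n .
\end{equation}

\subsection{Lower Bound on the Discriminant Variance}
It remains to compare $b$ with $\sigma$. Let $Y=\nu/\sigma$.

\begin{lemma}\label{lsb}
We have $s\le Z\,\delta^TH\delta$. Moreover, for $n\ge C$, the bound $\E\min(Y,\sqrt n)^q\le C$ holds if $0<q<1$, and also if $q\ge1$ and $r\ge C$.
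\end{lemma}
\noindent\textbf{Proof:} Let $G\succeq0$ be fixed with $\tr(G\Pb)>0$, and put $\bar\beta=\ER[\beta_R\tr(GP_R)]/\tr(G\Pb)$. By Lemma \ref{lw}, $(\bar\beta-K)_+\prec1/n$. By \eqref{basic} and Jensen's inequality, $\tr(G\Pb)\le\bar\beta\tr(GH)$. Taking $G=\delta\delta^T$ proves the first claim, which is trivial if $s=0$. From now on take $G=\Pb$. Cauchy--Schwarz then gives $\|\Pb\|_F\le\bar\beta\|H\|_F$.

Let $W=H\Gamma^{1/2}$, so that $\nu\le C\bar\beta\|W\|_F$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its singular values, and put $r_W=\|W\|_F^2/\lambda_1^2\ge1$. Given $X$, we can write $\sigma^2=\sum_k(\lambda_kz_k+a_k)^2$ with independent standard normals $z_k$ and constants $a_k$. For $y>0$, concavity of the logarithm gives
\[
\E\big[e^{-y^2\sigma^2/(2\lambda_1^2)}\,\big|\,X\big]\le\prod_k(1+y^2\lambda_k^2/\lambda_1^2)^{-1/2}\le(1+y^2)^{-r_W/2}.
\]
By Markov's inequality,
\begin{equation}\label{ball}
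\PP\big(\sigma\le\|W\|_F/y\,\big|\,X\big)\le\exp(r_W/2)(1+y^2)^{-r_W/2}\le(2/y)^{r_W}.
\end{equation}
For $q<1$, this gives $\E[Y^q\mid X]\le C\bar\beta^q$, and the claim follows.

Now let $q\ge1$. We have $H\preceq K\Pb+\ER[(\alpha_R-K)_+P_R]$, and the last matrix is $\prec\|\Pb\|_F/n$ by Lemmas \ref{lw} and \ref{lav}. Hence, outside an $X$-measurable event of probability at most $Cn^{-q}$, we have $\bar\beta\le2K$ and
\[
\|H\|\le(Kr^{-1/2}+n^{-1/2})\|\Pb\|_F\le2K(Kr^{-1/2}+n^{-1/2})\|H\|_F .
\]
Since $\Gamma$ has bounded condition number, this forces $r_W\ge2q$ when $r,n\ge C$. Then \eqref{ball} gives $\E[Y^q\mid X]\le C$. The exceptional event contributes at most $Cn^{-q/2}$ to $\E\min(Y,\sqrt n)^q$. \hfill$\square$

\subsection{Completion of the Proofs}
We have $\delta^TH\delta=L\sigma-e^TH\delta$. Given $X$, the last term is a centered normal, so $|e^TH\delta|\le Z\|H\delta\|$. Also $\|H\delta\|\le\sigma+\|He\|\le\sigma+Z\nu$. Lemma \ref{lsb} now gives $s/\sigma\le Z(1+|L|+Y)$. By Lemma \ref{lstab},
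\[
b/\sigma\le1+Z\big(Y+\sqrt{Ys/\sigma}\big)\le Z(1+Y)\sqrt{1+|L|}.
\]
Combining this with \eqref{var} and \eqref{mean}, we obtain
\begin{equation}\label{rho}
\rho:=\frac1\sigma\sum_{i}\big(|\hat m_i-m_i|+|\hat\sigma_i-\sigma_i|\big)\le\tau\sqrt{1+|L|},\qquad \tau:=\frac{\omega Z(1+Y)}{\sqrt n}.
\end{equation}
Note that $\min(1,\tau)\le\omega Z(1+\min(Y,\sqrt n))/\sqrt n$. Apply H\"older's inequality and Lemma \ref{lsb} with an exponent slightly larger than $q$, chosen below $1$ if $q<1$. Under the hypotheses of either theorem, this gives
\begin{equation}\label{tau}
\E\min(1,\tau)^q\le C(\omega/\sqrt n)^q .
\end{equation}

\subsubsection{All thresholds}
For real $a,a'$ and positive $v,v'$,
\begin{equation}\label{Phi}
|\Phi(a'/v')-\Phi(a/v)|\le2(|a'-a|+|v'-v|)/v .
\end{equation}
This is trivial if $|v'-v|>v/2$. Otherwise, change $a$ to $a'$ and then $v$ to $v'$, using $\Phi'\le1$, $|x\Phi'(x)|\le1$, and $|\log(v'/v)|\le2|v'-v|/v$. Since $\sigma_i\ge\sqrt\eta\,\sigma$, it follows that $\sup_cD(c)\le\min(1,C\rho)$. With \eqref{rho} and \eqref{tau}, this proves Theorem \ref{t2} and the second bound of Theorem \ref{t1}.

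\subsubsection{The centered threshold}
Here $\sigma_i=\sigma$, and we write $\hat\sigma$ for its estimate. By \eqref{tau}, it suffices to show that $D(c_*)\le C\tau$ when $\tau\le1/4$. Since $c_*=-(\hat m_0+\hat m_1)/2$, both estimated errors equal $\Phi(\hat u)$, where
\[
\hat u=-\frac{\hat m_1-\hat m_0}{2\hat\sigma}=-\frac{L+a}{2(1+a')}\qquad\text{with}\quad |a|+|a'|\le\rho .
\]
The true errors are $\Phi(u_i)$, with $u_0=(m_0+c_*)/\sigma$ and $u_1=-(m_1+c_*)/\sigma$. We have $u_0+u_1=-L$ and $|u_0-u_1|\le\rho$, so $|u_i+L/2|\le\rho/2$.

Suppose first that $\rho\le1/2$. Then $|\hat u-u_i|\le2\rho(1+|L|)$, and every point between $\hat u$ and $u_i$ has modulus at least $(|L|-1)_+/3$. Therefore
\[
D(c_*)\le2\tau(1+|L|)^{3/2}\,\Phi'\big((|L|-1)_+/3\big)\le C\tau .
\]
Suppose next that $\rho>1/2$. Then $\sqrt{1+|L|}>1/(2\tau)\ge2$. It follows that $|L|>3$, $\rho\le|L|/2$, and $0<1+a'\le3\rho\le\sqrt{1+|L|}$. Thus $\hat u$ and $u_i$ both have the sign of $-L$ and modulus at least $|L|/(4\sqrt{1+|L|})\ge1/(11\tau)$. Hence $D(c_*)\le\Phi(-1/(11\tau))\le C\tau$. \hfill$\square$

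\section{Proof of Corollary \ref{c1}}\label{aB}
We keep the notation of Appendix \ref{aA}. Since $r\ge\eta n$, $\omega\le C$, and $|L|\le C$, the theorems give $\hat\eps(c)-\eps(c)\prec n^{-1/2}$. It remains to show that $\eps(c)-\E\eps(c)\prec n^{-1/2}$.

Put $v_i=\mu_i-(\hat\mu_0+\hat\mu_1)/2=\pm\delta/2-(e_0+e_1)/2$. Then $m_i=\ER[\hat\delta^TA_Rv_i]$, and both $P_R\hat\delta\prec1$ and $P_Rv_i\prec1$. By \eqref{basic}, the derivative of $A_R$ along any perturbation of $X$ of unit Frobenius norm has spectral norm at most $2\alpha_R^{3/2}/\sqrt N$. Each $e_i$ is a linear image of a standard normal vector under a map of norm at most $C/\sqrt n$. Hence the gradients of $m_i$ and $\sigma_i$ in all the underlying standard normal variables are $\prec n^{-1/2}$. By \eqref{G1}, $m_i-\E m_i\prec n^{-1/2}$ and $\sigma_i-\E\sigma_i\prec n^{-1/2}$.

Since $\nu\ge\sqrt\eta$, Lemma \ref{lsb} and Markov's inequality give $\E\sigma_i\ge1/C$. Apply \eqref{Phi} with $a=\E m_i+c$ and $v=\E\sigma_i$. It shows that $\eps_i(c)$ differs by a term $\prec n^{-1/2}$ from a deterministic number, and therefore also from its mean. The almost sure statement follows from the Borel--Cantelli lemma with $q(1/2-\gamma)>1$. \hfill$\square$

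\section{Proof of the Optimality Results}\label{aC}
\subsection{Proof of Theorem \ref{t3}}
We use Le Cam's two-point method, in coordinates where $\Sigma=I$. Let $v$ be a leading unit eigenvector of $\Pb$, and let $h=1/(2\sqrt n)$. Under $\PP$, take $(\mu_0,\mu_1)=(0,v)$. Under $\PP'$, take $(\mu_0,\mu_1)=(0,(1+h)v)$. The Kullback--Leibler divergence between the two laws of the training set is $n_1h^2/2=1/16$. By Pinsker's inequality, their total variation distance is below $1/5$.

For a given training set, let $\eps$ and $\eps'$ be the PE under the two choices of means. With $m_1$ and $L$ computed under the first choice,
\[
\eps-\eps'=\tfrac12\big[\Phi(-m_1/\sigma)-\Phi(-m_1/\sigma-hL)\big].
\]
Under $\PP$, Lemma \ref{lsb} gives $v^THv\ge\eta/Z$. Also $v^THe\prec n^{-1/2}$, because $\|H\|\le\ER[\alpha_R]\prec1$. The bounds $P_R\hat\delta\prec1$ and $P_Rv_1\prec1$ of Appendix \ref{aB} need only that $\Delta$ be bounded, and they give $w\prec1$ and $m_1\prec1$. Thus, for $n\ge C$, with probability at least $9/10$,
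\[
1/C\le w^Tv\le\sigma\le C\qquad\text{and}\qquad|m_1|\le C .
\]
On this event $1/C\le L\le1$, and so $\eps-\eps'>2x$ with $x=1/(C\sqrt n)$ for a suitable $C$. Consequently,
\[
\PP(|\tilde\eps-\eps|>x)+\PP'(|\tilde\eps-\eps'|>x)\ge\tfrac9{10}-\tfrac15>\tfrac23 ,
\]
which proves the lower bound.

Since $\|\Pb\|\ge d/p$, every $\Sigma$ qualifies when $d\ge\eta p$. For a general ensemble, Fubini's theorem provides a unit vector $v$ with $Rv\ne0$ for almost every $R$. Take $\Sigma=I+(T^2-1)vv^T$. The range of $P_R$ contains $\Sigma^{1/2}R^TRv$, whose direction tends to $v$ as $T\to\infty$. By dominated convergence, $v^T\Pb v\to1$. \hfill$\square$

\subsection{Proof of Proposition \ref{p1}}
(i) As $p\to\infty$, $XX^T/p\to I_N$ in probability. The $N$ nonzero eigenvalues of $\hat\Sigma/p$ therefore tend to $1/N$, and the equation for $\lambda$ gives $\lambda/p\to(N-d)/(Nd)$. Moreover, $\|\hat\delta\|^2/p\to4/n$, while the component of $\hat\delta$ in the range of $\hat\Sigma$ is bounded in probability. For the estimator of \cite{N20}, it follows that $\hat\sigma^2\to0$ and
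\[
\hat m_0=-\hat m_1\longrightarrow\frac{2d}n\Big(\frac n{n-d}-\frac N{N-d}\Big)<0
\]
in probability. Its value $\Phi(\hat m_0/\hat\sigma)$ thus tends to $0$.

(ii) Write $\hat\delta=2z/\sqrt n$, with $z$ standard normal and independent of the scalar $S=\hat\Sigma$. Then
\[
\hat\eps=\Phi\bigg(\frac{t\sqrt S/|z|-|z|/\sqrt S}{(1+t/N)\sqrt n}\bigg).
\]
For large $n$, we have $1\le t\le2$ and $\PP(1/2\le S\le2)\ge1/2$. On this event, $\hat\eps-1/2\ge1/(C\sqrt n|z|)$ whenever $n^{-1/2}\le|z|\le1/4$. Integrating over $z$ gives the claim. \hfill$\square$

\end{document}
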